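\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,bm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bb}{\bm{\beta}}
\newcommand{\bpsi}{\bm{\psi}}
\newcommand{\bk}{\bm{\kappa}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\toP}{\overset{\PP}{\longrightarrow}}
\newcommand{\toL}{\overset{\mathcal L}{\longrightarrow}}
\newcommand{\finis}{\hspace*{\fill}$\blacksquare$\medskip}
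\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{Censored expectile estimators by the redistribution method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the convergence rate, asymptotic normality and oracle
property of the censored expectile estimators of \citet{Ciuperca24}.
Redistributing the weight of censored individuals writes the Kaplan--Meier
weighted score exactly as the uncensored score, minus a martingale, minus a term
due to one observation. A second moment bound then reduces it to a sum of
independent variables. No expansion of the Kaplan--Meier estimator is needed and
no limit theorem for it is quoted. The results on both estimators follow from a
single optimality equation. The assumptions are weaker than the original ones.
We obtain the same influence vector as the original paper, but the closed form
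given there for its covariance must be corrected: the term due to estimating the
censoring law has a minus sign.

\medskip
\noindent\textbf{Keywords}: accelerated failure time, expectile, adaptive LASSO,
Kaplan--Meier weights, redistribution to the right.

\noindent\textbf{MSC 2020 Subject Classification}: 62N02, 62F12, 62J07.
\end{abstract}

\section{Introduction}

Lifetimes are often observed only up to a censoring time. In the accelerated
failure time (AFT) model, where the logarithm of the lifetime follows a linear
regression, a common remedy is to keep the uncensored observations and to weight
each by the inverse of a Kaplan--Meier estimate of its probability of being
observed. \citet{Stute96} studies this approach for least squares.
\citet{Shows10} treat the median loss, with the adaptive LASSO penalty of
\citet{Zou06}. For the expectile loss of \citet{Newey87}, \citet{Ciuperca24}
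introduces an unpenalized and an adaptive LASSO estimator, and states asymptotic
normality for the first and the oracle property for the second.
\citet{Ciuperca25} builds on these results for massive data.

The main difficulty is that the weights are estimated from the sample.
\citet{Ciuperca24} expands them using the martingale representation of the
Kaplan--Meier estimator. This produces a stochastic integral whose integrand, an
empirical average, has to be replaced by its limit. That average involves later
censoring indicators, so it is not predictable, and the replacement needs more
than the law of large numbers. Another route is to quote a central limit theorem
for Kaplan--Meier integrals and then apply the convexity arguments of
\citet{Hjort93} and \citet{Knight00}. The work then lies in the quoted theorem.
\citet{Stute95,Stute96} proves it with $U$-statistics. Without covariates,
\citet{Akritas00} proves it with Gill's martingale methods and the
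Efron--Johnstone identities and inequalities.

Our proof starts instead from an exact identity, relation (\ref{identity})
below, whose ingredients are known. The redistribution algorithm is that of
\citet{Efron67}. The identity is a summed, empirical version of one due to
\citet{Robins92}; see \citet{Baer25} for its form with an arbitrary survival
function. The device of revealing all lifetimes at time zero, and the limiting
form of the representation, appear in \citet{Zhao97} and \citet{Bang00}.
\citet{Overgaard24} obtains that limiting form and its variance for weighted
regression with bounded outcomes. \citet{Mao26} gives another exact identity,
with an integrand that depends on later observations. What we exploit is that
centering at the plain average of the \emph{unobserved} scores over the risk set
gives an integrand which is predictable and whose compensator is exactly zero.

This note makes three contributions. First, it derives the limit law of the
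weighted score using only the law of large numbers, the central limit theorem
for i.i.d.\ variables and the basic $L^2$ bounds for martingales. The martingale
central limit theorem, $U$-statistics and empirical process theory are not used.
Second, it deduces all three theorems of \citet{Ciuperca24} from one equation,
without expanding the objective function or using an argmin theorem. Third, it
corrects the closed form of the asymptotic covariance, which does not hold as
printed.

Section \ref{sec:model} sets up the model and compares our assumptions with the
original ones. Section \ref{sec:results} states the theorems. Section
\ref{sec:example} evaluates the variance in an example, and Section
\ref{sec:proofs} contains the proofs.

\section{Model and assumptions}
\label{sec:model}

We first fix the notation. Vectors are columns, and $\|\cdot\|$ is the Euclidean
or the operator norm. A subscript $\cA$ selects the subvector, or the principal
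submatrix, with indices in $\cA$. The arrows $\toP$ and $\toL$ denote
convergence in probability and in law as $n\to\infty$. The dimension $p$ is
fixed. We drop the index $i$ for a generic observation, and we set $0/0=0$ and
$\infty\cdot0=0$.

The lifetimes satisfy
\[
\log T_i=\bX_i^\top\bb^0+\varepsilon_i,\qquad i=1,\dots,n,
\]
with $\bb^0\in\R^p$ unknown. Given censoring times $\cC_i>0$ with survival
function $G_0(t)\equiv\PP[\cC>t]$, we observe $\bX_i$,
$Y_i\equiv\min(T_i,\cC_i)$ and $\delta_i\equiv\one_{T_i\le\cC_i}$. Let
$I_i(s)\equiv\one_{Y_i\ge s}$ indicate that individual $i$ is at risk at time
$s$, and let $R(s)\equiv\sum_iI_i(s)$. The Kaplan--Meier estimator of $G_0$ and
the associated weights are
\begin{equation}
\label{KM}
\widehat G_n(t)\equiv\prod_{i:\,\delta_i=0,\ Y_i\le t}
\Big(1-\frac1{R(Y_i)}\Big),
\qquad w_i\equiv\frac{\delta_i}{\widehat G_n(Y_i)} .
\end{equation}
(The product displayed in \citet{Ciuperca24} has the exponent $\delta_i$, a
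misprint for $1-\delta_i$: it would estimate the survival function of $T$.) For
an expectile index $\tau\in(0,1)$, put
\[
\rho_\tau(x)\equiv|\tau-\one_{x<0}|\,x^2,\quad
h_\tau(x)\equiv2|\tau-\one_{x<0}|,\quad
g_\tau(x)\equiv-\rho_\tau'(x)=-x\,h_\tau(x),\quad
\bpsi\equiv g_\tau(\varepsilon)\bX .
\]

We work under the following assumptions.
\begin{description}
\item[(B1)] The vectors $(T_i,\bX_i,\cC_i)$ are i.i.d., $\cC$ is independent of
$(T,\bX)$, $G_0$ is continuous, and $G_0(T)>0$ almost surely.
\item[(B2)] $\E\|\bX\|^2<\infty$, $\E[\bX\bX^\top]$ is positive definite, and
$\PP[\varepsilon=0]=0$.
\item[(B3)] $\E[\|\bpsi\|^2/G_0(T)]<\infty$ and $\E[\bpsi]=\mathbf 0$.
\end{description}

These follow from the hypotheses (A1)--(A7) of \citet{Ciuperca24}. There the
data are i.i.d., and $\cC$ is independent of $\bX$ and of $T$ given $\bX$, hence
of $(T,\bX)$. The function $G_0$ is continuous. Assumption (A4) requires
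$\PP[t\le T\le\cC]\ge\zeta_0>0$ on $[0,B]$, where $B$ is the maximum follow-up,
so that $Y\le B$. Thus $G_0(B)\ge\zeta_0$, and $\PP[T>B]\,G_0(B)=\PP[Y>B]=0$
gives $T\le B$. Consequently $G_0(T)\ge\zeta_0$. The design is bounded, with
$\E[\bX\bX^\top]$ positive definite. The error is continuous, with
$\E[\varepsilon^4]<\infty$ and $\E[g_\tau(\varepsilon)]=0$. It is also
independent of $\bX$, a condition which the proof of Theorem 1 of that paper
invokes as part of (A1). Together these facts give (B1)--(B3).

Our assumptions allow unbounded lifetimes and covariates, and errors that depend
on $\bX$. They also require no lower bound on the probability of being at risk.
This is useful because (A4) at $t=B$ forces an atom of $T$ at $B$, which a
continuous error independent of $\bX$ cannot produce. Here atoms of $T$ are
allowed but not required.

It remains to introduce the functions and processes that appear in the limits.
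Let $\Lambda\equiv-\log G_0$ and
\begin{align*}
y(s)&\equiv\PP[Y\ge s]=G_0(s)\PP[T\ge s],
&\bk(s)&\equiv\E[\bpsi\one_{T\ge s}],\\
N_i(t)&\equiv(1-\delta_i)\one_{Y_i\le t},
&M_i(t)&\equiv N_i(t)-\int_0^tI_i\,d\Lambda .
\end{align*}
By the law of large numbers, $y$ and $\bk$ are the functions so denoted in
\citet{Ciuperca24}. Integrals without limits are taken over the interval
$J\equiv\{s\ge0:y(s)>0\}$. By (B1), $J$ contains $T$ and $Y$ almost surely.
Under (A4), $J=[0,B]$.

\section{Estimators and asymptotic behavior}
\label{sec:results}

This section states the three theorems, numbered as in \citet{Ciuperca24}. Their
proofs are in Section \ref{sec:proofs}. The censored expectile estimator is
\[
\widetilde\bb_n\equiv\argmin_{\bb\in\R^p}Q_n(\bb),\qquad
Q_n(\bb)\equiv\sum_{i=1}^nw_i\,\rho_\tau(\log Y_i-\bX_i^\top\bb).
\]
Its limit law involves the influence vector and the matrices
\begin{gather*}
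\bv\equiv\frac{\delta}{G_0(Y)}\bpsi+\int\frac{\bk}{y}\,dM,
\qquad\bV\equiv\E[\bv\bv^\top],\\
\bS_1\equiv\E\Big[\frac{\bpsi\bpsi^\top}{G_0(T)}\Big],\qquad
\bS_2\equiv\int\frac{\bk\bk^\top}{y}\,d\Lambda,\qquad
\bS_3\equiv\E[h_\tau(\varepsilon)\bX\bX^\top].
\end{gather*}

\begin{theorem}
\label{th1}
Suppose that (B1)--(B3) hold. Then:\\
(i) $\widetilde\bb_n-\bb^0=O_\PP(n^{-1/2})$;\\
(ii) $\sqrt n(\widetilde\bb_n-\bb^0)\toL
\mathcal N_p(\mathbf 0,\bS_3^{-1}\bV\bS_3^{-1})$, and $\bV=\bS_1-\bS_2$.
\end{theorem}

For $\gamma>0$ and a deterministic sequence $\lambda_n>0$, the censored adaptive
LASSO expectile estimator is
\[
\widehat\bb_n\equiv\argmin_{\bb\in\R^p}\Big(Q_n(\bb)
+\lambda_n\sum_{j=1}^p|\widetilde\beta_{n,j}|^{-\gamma}|\beta_j|\Big).
\]
With probability tending to one, both minimizers exist and are unique; otherwise
they may be defined arbitrarily. A penalty of order at most $\sqrt n$ preserves
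the convergence rate.

\begin{theorem}
\label{th2}
If (B1)--(B3) hold and $\lambda_n=O(n^{1/2})$, then
$\widehat\bb_n-\bb^0=O_\PP(n^{-1/2})$.
\end{theorem}

The last theorem is the oracle property. Let
$\cA\equiv\{j:\beta^0_j\ne0\}$,
$\widehat\cA_n\equiv\{j:\widehat\beta_{n,j}\ne0\}$ and
$\mathbf d\equiv\big(|\beta_j^0|^{-\gamma}\sgn\beta^0_j\big)_{j\in\cA}$.

\begin{theorem}
\label{th3}
Suppose that (B1)--(B3) hold, $\lambda_n=O(n^{1/2})$ and
$n^{(\gamma-1)/2}\lambda_n\to\infty$. Then:\\
(i) $\PP[\widehat\cA_n=\cA]\to1$;\\
(ii) if $n^{-1/2}\lambda_n\to l_0$,
\[
\sqrt n(\widehat\bb_{n,\cA}-\bb^0_\cA)\toL\mathcal N_{|\cA|}
\big(-l_0\bS_{3,\cA}^{-1}\mathbf d,\
\bS_{3,\cA}^{-1}\bV_\cA\bS_{3,\cA}^{-1}\big).
\]
\end{theorem}

\begin{remark}
\upshape
If $\varepsilon$ is independent of $\bX$, then
$\bS_3=\E[h_\tau(\varepsilon)]\,\E[\bX\bX^\top]$. Moreover, $\bv_\cA$ is the
vector $\bv_3$ of \citet{Ciuperca24}. Theorem \ref{th3} therefore gives the
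oracle theorem of that paper, with its matrix
$\bV_3\equiv\E[\bv_3\bv_3^\top]$ and with the product of weights and signs in
its bias read componentwise.
\end{remark}

\begin{remark}
\label{rem:sign}
\upshape
We differ from \citet{Ciuperca24} in the evaluation of $\bV$, given there as
$\bS_1+\bS_2$. The two summands of $\bv$ do have covariances $\bS_1$ and
$\bS_2$, but they are correlated. On $\{\delta=1\}$ we have
$dM=-\one_{T\ge s}\,d\Lambda$, so their cross-covariance is $-\bS_2$. That
estimating $G_0$ lowers the variance is well known for other weighted estimators
\citep{Robins92,Overgaard24}. In addition, the original formula takes the factor
$\E[g_\tau^2(\varepsilon)]$ out of $\bS_1$. This is not valid in general, since
$G_0(T)$ depends on $\varepsilon$.
\end{remark}

\section{An explicit example}
\label{sec:example}

The following calculation illustrates Remark \ref{rem:sign}. Take $p=1$, $X=1$,
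$\tau=1/2$, $T$ uniform on $(0,1)$ and $G_0(t)=1/(1+t)$. Then $\beta^0=-1$,
$\varepsilon=1+\log T$, and (B1)--(B3) hold. The inequality in (A4) holds for
every $B<1$, and the other original assumptions are satisfied. We find $S_3=1$,
$\kappa(s)=s\log s$ and
\[
S_1=\int_0^1(1+\log t)^2(1+t)\,dt=\frac54,\qquad
S_2=\int_0^1\frac{s^2\log^2s}{1-s}\,ds=2\zeta(3)-\frac94,
\]
where $\zeta(3)=\sum_{k\ge1}k^{-3}$. The asymptotic variance is thus
$7/2-2\zeta(3)\approx1.096$. As an independent check, the classical variance of
the Kaplan--Meier integral of $\varepsilon$ \citep{Akritas00} is
\[
\int_0^1\Big(1+\frac{\log t}{1-t}\Big)^2(1+t)\,dt=\frac72-2\zeta(3).
\]
The formula with a plus sign gives at least $5/4$, whether one uses $S_1$ or its
factorized version $\E[\varepsilon^2]\,\E[1/G_0(Y)]=2\log2$.

The condition $G_0(T)>0$ cannot be dropped. If $\cC$ is instead uniform on
$(0,1/3)$, then $\widetilde\beta_n$ is a weighted mean of numbers below
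$-\log3<\beta^0$, so it is inconsistent.

\section{Proofs}
\label{sec:proofs}

We prove two lemmas on the weights and then the three theorems together. Since
$G_0$ is continuous, almost surely no censored observation is tied with another
observation. We work on this event.

Let $\mathcal F_t$ be generated by \emph{all} the $(T_i,\bX_i)$ and by the
events $\{\cC_i\le s\}$, $s\le t$. By (B1), the counting processes $N_i$ have no
common jumps and have the continuous compensators $\int_0^tI_i\,d\Lambda$ in
this filtration. We use the following standard facts
\citep[Section 1.3 and Chapter 2]{Fleming91}. For predictable processes
$K_1,\dots,K_n$,
\[
\sigma^2\equiv\E\sum_i\int K_i^2\,dN_i=\E\sum_i\int K_i^2I_i\,d\Lambda .
\]
If $\sigma^2<\infty$, then $Z(t)\equiv\sum_i\int_0^tK_i\,dM_i$, defined
pathwise, is a martingale starting at $0$, and the isometry and Doob's
inequality give
\begin{equation}
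\label{iso}
\E[Z(\infty)^2]=\sigma^2,\qquad\E\big[\sup_tZ(t)^2\big]\le4\sigma^2 .
\end{equation}

Put $a_n(s)\equiv G_0(s)/\widehat G_n(s-)$ if $R(s)\ge1$, and $a_n(s)\equiv1$
otherwise. Bounds on this ratio are known \citep{Zhou91,Yang92}. What we need
follows from the convergence of $\sum k^{-2}$.

\begin{lemma}
\label{lem1}
Under (B1), $\sup_sa_n(s)=O_\PP(1)$, and $\sup_{s\le b}|a_n(s)-1|\toP0$ for
every $b\in J$.
\end{lemma}

\noindent\textbf{Proof of Lemma \ref{lem1}.}
Fix $b\in[0,\infty]$. At the censored observations $Y_i<b$, the integers
$R(Y_i)$ are distinct and exceed $R(b)$. Hence
\[
r_n\equiv\sum_{i:\,\delta_i=0,\ Y_i<b}R(Y_i)^{-2}\le\sum_{k>R(b)}k^{-2}\le2 .
\]
Take $K_i(s)=\one_{s<b}I_i(s)/R(s)$, so that $\sigma^2=\E[r_n]$. If $s\le b$ and
$R(s)\ge1$, then
\[
Z(s-)=\sum\frac1{R(Y_i)}-\Lambda(s),\qquad
\log a_n(s)=-\sum\log\Big(1-\frac1{R(Y_i)}\Big)-\Lambda(s).
\]
Both sums run over the censored $Y_i<s$, for which $R(Y_i)\ge2$. As
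$|\log(1-x)+x|\le x^2$ on $[0,1/2]$, we get $|\log a_n(s)|\le\sup|Z|+r_n$. By
(\ref{iso}),
\[
\E\big[\sup_{s\le b}\log^2a_n(s)\big]\le8\E[r_n]+2\E[r_n^2]\le12\,\E[r_n].
\]
For $b=\infty$ the bound is at most $24$. For $b\in J$ it tends to $0$, because
$R(b)\to\infty$ almost surely.
\finis

\begin{lemma}
\label{lem2}
Assume (B1). Let $f=f(T,\bX)$ be real and integrable, $f_i\equiv f(T_i,\bX_i)$,
and $m(s)\equiv\E[f\mid T\ge s]=\E[f\mid Y\ge s]$ for $s\in J$.\\
(i) $n^{-1}\sum_iw_if_i\toP\E[f]$.\\
(ii) If $\E[f^2/G_0(T)]<\infty$, then
\[
\sum_iw_if_i=\sum_iv_i+o_\PP(\sqrt n),\qquad
v_i\equiv f_i-\int\frac{f_i-m}{G_0}\,dM_i .
\]
The $v_i$ are i.i.d., with $\E[v]=\E[f]$ and
$\E[v^2]=\E[f^2/G_0(T)]-\int ym^2G_0^{-2}\,d\Lambda$.
\end{lemma}

\noindent\textbf{Proof of Lemma \ref{lem2}.}
\textit{(i)} The weights $w_i^0\equiv\delta_i/G_0(T_i)$ have conditional mean
$1$ given $(T_i,\bX_i)$, so the claim holds for them by the law of large
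numbers. Since $w_i=a_n(T_i)w_i^0$, for every $b\in J$ we have
\[
\frac1n\sum_i|w_i-w_i^0||f_i|\le
\sup_{s\le b}|a_n(s)-1|\,\frac1n\sum_iw_i^0|f_i|
+(1+\sup a_n)\,\frac1n\sum_iw^0_i|f_i|\one_{T_i>b}.
\]
The last average has mean $\E[|f|\one_{T>b}]$, which is arbitrarily small for a
suitable $b\in J$. Lemma \ref{lem1} now gives (i).

\smallskip
\noindent\textit{(ii) Step 1: an exact identity.}
Give every individual the weight $1$ and go through the censored observations in
increasing order. When $j$ is censored, at time $s$, share its weight equally
among the other $R(s)-1$ individuals at risk, or discard it if there are none.
Each sharing multiplies the common weight of those who remain at risk by
$R/(R-1)$. By induction and (\ref{KM}), this common weight is
$1/\widehat G_n(s-)$ just before $s$, and the final weights are the $w_i$.

Let $\bar f\equiv\sum_iI_if_i/R$ be the average over the risk set, and let
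$\alpha_n\equiv a_nR/(R-1)$ if $R\ge2$, with $\alpha_n\equiv0$ otherwise.
Sharing the weight of $j$ changes the weighted sum of the $f_i$ by
\[
\frac1{\widehat G_n(s-)}\Big(\frac{R(s)\bar f(s)-f_j}{R(s)-1}-f_j\Big)
=-\frac{\alpha_n(s)\,(f_j-\bar f(s))}{G_0(s)} .
\]
The total change is thus $-\sum_i\int\alpha_n(f_i-\bar f)G_0^{-1}\,dN_i$. Since
$\sum_iI_i(f_i-\bar f)=0$ at every time, we may replace $dN_i$ by $dM_i$.
Therefore
\begin{equation}
\label{identity}
\sum_iw_if_i=\sum_if_i-\sum_i\int\frac{\alpha_n\,(f_i-\bar f)}{G_0}\,dM_i-e_n .
\end{equation}
Here $e_n$ accounts for the discarded weight. It equals
$a_n(Y_j)f_j/G_0(Y_j)$ if the largest observation $Y_j$ is censored, and $0$
otherwise. The integrands are predictable, because the $f_i$ are
$\mathcal F_0$-measurable and $\alpha_n$, $\bar f$ are adapted and
left-continuous.

\smallskip
\noindent\textit{Step 2: moments.}
From $\E[I(s)f^2]=G_0(s)\E[f^2\one_{T\ge s}]$ and $d\Lambda/G_0=d(1/G_0)$,
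Fubini's theorem gives
\begin{equation}
\label{fubini}
\int\E[If^2]\,\frac{d\Lambda}{G_0^2}
=\E\Big[\frac{f^2}{G_0(T)}\Big]-\E[f^2]<\infty .
\end{equation}
So $\nu\equiv\E[I(f-m)^2]=\E[If^2]-ym^2$ is integrable with respect to
$d\Lambda/G_0^2$. The integral in $v_i$ is then centered and orthogonal to the
$\mathcal F_0$-measurable variable $f_i$. By (\ref{iso}),
$\E[v^2]=\E[f^2]+\int\nu\,G_0^{-2}d\Lambda$, which is the stated value.

As $G_0(Y)^{-2}=1+2\int I\,G_0^{-2}d\Lambda$, relation (\ref{fubini}) also shows
that $f/G_0(Y)$ is square integrable. The maximum of $n$ i.i.d.\ square
integrable variables is $o_\PP(\sqrt n)$, so by Lemma \ref{lem1},
\[
|e_n|\le\sup a_n\cdot\max_i\frac{|f_i|}{G_0(Y_i)}=o_\PP(\sqrt n).
\]

\noindent\textit{Step 3: the remainder.}
By (\ref{identity}), it remains to show that
\[
\Delta_n\equiv\frac1{\sqrt n}\sum_i\int
\frac{(\alpha_n-1)(f_i-m)-\alpha_n(\bar f-m)}{G_0}\,dM_i\toP0 .
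\]
By Lemma \ref{lem1}, $\alpha_n(s)\toP1$ for each $s\in J$, and
$\sup\alpha_n\le2\sup a_n=O_\PP(1)$. Replacing $\alpha_n$ by $\min(\alpha_n,k)$
changes $\Delta_n$ only on $\{\sup\alpha_n>k\}$, so we may assume
$0\le\alpha_n\le k$ for a constant $k\ge1$. Then (\ref{iso}) and symmetry in $i$
give
\[
\E[\Delta_n^2]\le2\int\Big(\E\big[(\alpha_n-1)^2I_1(f_1-m)^2\big]
+k^2\,\E\big[I_1(\bar f-m)^2\big]\Big)\frac{d\Lambda}{G_0^2}.
\]
Fix $s\in J$. The first expectation is at most $k^2\nu$, and it tends to $0$ by
dominated convergence. Given $I_1(s),\dots,I_n(s)$, the $f_i$ of the individuals
at risk are i.i.d.\ with mean $m$ and variance $\nu/y$. The second expectation
therefore equals $(\nu/y)\,\E[I_1/R]$. Since $I_1/R\le I_1$ and
$\sum_iI_i/R\le1$, we have $\E[I_1/R]\le\min(y,1/n)$. The whole integrand thus
tends to $0$ and is at most $2k^2\nu$. By Step 2 and dominated convergence,
$\E[\Delta_n^2]\to0$.
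\finis

\noindent\textbf{Proof of Theorems \ref{th1}, \ref{th2} and \ref{th3}.}
Apply Lemma \ref{lem2}(ii) to $f=\mathbf a^\top\bpsi$, with $\mathbf a\in\R^p$.
Here $m/G_0=\mathbf a^\top\bk/y$, and direct integration gives the
Robins--Rotnitzky identity $\int dM/G_0=1-\delta/G_0(Y)$. Hence
$v=\mathbf a^\top\bv$. The lemma and the i.i.d.\ central limit theorem yield
\begin{equation}
\label{score}
\bU_n\equiv n^{-1/2}\sum_iw_i\bpsi_i\toL\mathcal N_p(\mathbf 0,\bV),
\qquad\bV=\bS_1-\bS_2 .
\end{equation}

We have $Y_i=T_i$ whenever $w_i\ne0$, and $g_\tau$ is a primitive of $-h_\tau$.
So, exactly,
\[
n^{-1/2}\nabla Q_n(\bb)=\bU_n+\bH_n(\bb)\sqrt n(\bb-\bb^0),
\]
where
\[
\bH_n(\bb)\equiv\frac1n\sum_iw_i\bX_i\bX_i^\top
\int_0^1h_\tau\big(\varepsilon_i-t\bX_i^\top(\bb-\bb^0)\big)\,dt .
\]
Now $h_\tau\ge2\min(\tau,1-\tau)$, and
$n^{-1}\sum_iw_i\bX_i\bX_i^\top\toP\E[\bX\bX^\top]$ by Lemma \ref{lem2}(i).
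Hence there is a constant $c>0$ such that, with probability tending to one,
$Q_n$ is strongly convex and the eigenvalues of $\bH_n(\bb)$ are at least $c$
for every $\bb$. We work on this event, where both minimizers exist and are
unique. Moreover,
\begin{equation}
\label{hess}
\bH_n(\bb_n)\toP\bS_3\quad\text{whenever}\quad\bb_n\toP\bb^0 .
\end{equation}
Indeed, $\bH_n(\bb^0)\toP\bS_3$ by Lemma \ref{lem2}(i). Since $h_\tau$ is
constant on each side of $0$, the same lemma gives
\[
\sup_{\|\bb-\bb^0\|\le\eta}\|\bH_n(\bb)-\bH_n(\bb^0)\|
\le\frac2n\sum_iw_i\|\bX_i\|^2\one_{|\varepsilon_i|\le\eta\|\bX_i\|}
\toP2\,\E\big[\|\bX\|^2\one_{|\varepsilon|\le\eta\|\bX\|}\big],
\]
and by (B2) this limit tends to $0$ with $\eta$.

For $\bm\ell\in[0,\infty]^p$, let $\mathbf b$ minimize
$Q_n(\bb)+\sqrt n\sum_j\ell_j|\beta_j|$. Put
$\bu\equiv\sqrt n(\mathbf b-\bb^0)$ and
$\bz\equiv-n^{-1/2}\nabla Q_n(\mathbf b)$. Minimality in each coordinate gives
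\begin{equation}
\label{kkt}
\bU_n+\bH_n(\mathbf b)\bu+\bz=\mathbf 0,\qquad
|z_j|\le\ell_j,\qquad z_j=\ell_j\sgn b_j\ \text{ if }b_j\ne0 .
\end{equation}
For $j\notin\cA$ we have $u_jz_j=\sqrt n\,b_jz_j\ge0$. Taking the scalar product
of the equation with $\bu$ thus gives
$c\|\bu\|^2\le-\bu^\top\bU_n-\bu_\cA^\top\bz_\cA$, whence
\begin{equation}
\label{rate}
c\|\bu\|\le\|\bU_n\|+\|\bm\ell_\cA\| .
\end{equation}

\noindent\textit{Theorem \ref{th1}.}
Take $\bm\ell=\mathbf 0$, so that $\mathbf b=\widetilde\bb_n$ and
$\bz=\mathbf 0$. Relations (\ref{score}) and (\ref{rate}) give (i). Then
(\ref{hess}) and (\ref{kkt}) give $\bu=-\bS_3^{-1}\bU_n+o_\PP(1)$, which proves
(ii).

\smallskip
\noindent\textit{Theorem \ref{th2}.}
Take $\ell_j=n^{-1/2}\lambda_n|\widetilde\beta_{n,j}|^{-\gamma}$, so that
$\mathbf b=\widehat\bb_n$. By Theorem \ref{th1}(i), $\bm\ell_\cA=O_\PP(1)$, and
(\ref{rate}) gives $\bu=O_\PP(1)$.

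\smallskip
\noindent\textit{Theorem \ref{th3}.}
Keep the same $\bm\ell$. As in \citet{Zou06}, sparsity is read from the
optimality conditions. By Theorem \ref{th2}, (\ref{hess}) and (\ref{kkt}), we
have $\bz=O_\PP(1)$. For $j\notin\cA$, Theorem \ref{th1}(i) gives
\[
\ell_j=n^{(\gamma-1)/2}\lambda_n\,
|\sqrt n\,\widetilde\beta_{n,j}|^{-\gamma}\toP\infty ,
\]
so $\PP[b_j\ne0]\le\PP[|z_j|=\ell_j]\to0$. For $j\in\cA$, consistency gives
$\sgn b_j=\sgn\beta_j^0$ with probability tending to one. This proves (i). If
$n^{-1/2}\lambda_n\to l_0$, it also shows that $\bz_\cA\toP l_0\mathbf d$. Since
$\bu_{\cA^c}=\mathbf 0$ with probability tending to one, the rows of (\ref{kkt})
indexed by $\cA$ give
\[
\bu_\cA=-\bS_{3,\cA}^{-1}\big(\bU_{n,\cA}+l_0\mathbf d\big)+o_\PP(1),
\]
and (ii) follows from (\ref{score}).
\finis

\end{document}
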